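\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Rpar}{R_{\mathrm{par}}}
\newcommand{\Rlist}{R_{\mathrm{list}}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Plant Knowledge Required for Active Disturbance Rejection Control of All-Pole Plants with Low Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much must be known about a plant in order to tune linear active disturbance rejection control (ADRC) for it with low gains. The plants have order and relative degree $n$, a known input coefficient, and poles in the closed unit disk. Bandwidth means the largest modulus of a closed-loop eigenvalue. If the gains are selected from $m$ numbers that depend continuously on the plant, with $1\le m<n$, then the least bandwidth at which all these plants can be stabilized is of order $n^2/(m\ln(en/m))^2$. If the gains are selected from a list of $e^L$ presets, with $\ln n\le L\le n^2$, it is of order $n^2/(L\ln(en^2/L))$. In both cases the leading constant tends to $32/(3\sqrt3)$ away from the ends of the range. In particular, a bandwidth that does not grow with $n$ requires on the order of $n$ tuning parameters, or of $n^2$ bits.
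\end{abstract}

\section{Introduction}

A designer can make up for a poor model with high gain, and can avoid high gain by finding a good model. Active disturbance rejection control (ADRC)~\cite{Han} is usually used in the first way. Its extended state observer treats the plant as a chain of integrators and estimates everything else as a disturbance. The bandwidth parameterization~\cite{Gao} reduces its gains to two numbers, and a fast enough observer recovers the nominal response for a large class of plants~\cite{FK}. For second-order plants, explicit sufficient observer speeds are available~\cite{ZHG}. Fast observers, however, amplify noise and need fast sampling.

Berneburg, Shishika and Nowzari~\cite{BSN} showed that ADRC can also be used in the second way. For third-order plants without zeros, they prove that its gains can assign any closed-loop spectrum, so that no gain has to be taken arbitrarily large. This is related to the realization results of~\cite{ZT}. Their gains are computed from the exact plant parameters. They leave open how to find such gains without those parameters, and they propose looking for a parameterization that is richer than the bandwidth parameterization but can still be tuned. This raises a quantitative question: how low can the gains be made with a given number of tuning parameters, or a given number of bits of information about the plant?

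Related questions have been studied outside ADRC. Zames~\cite{Zames} measured the complexity of a class of systems by its metric entropy and dimension. Finite sets of controllers that cover a class of plants are constructed in~\cite{Anderson}. Fu~\cite{Fu} gives a tight exponential count of the controllers needed in a switching problem, and Preiss and Sukhatme~\cite{PS} give matching bounds on covering numbers for scalar linear-quadratic problems. Closest to our lower bound is the work of Zeng et al.~\cite{Zeng}, which builds on~\cite{Tsiamis}. They exhibit discrete-time plants of order $n$ that share a stabilizing static state feedback only if they are exponentially close. Dynamic feedback can stabilize pairs that static feedback cannot~\cite{ZOS}, so such a bound need not apply to an observer-based controller. Indeed, all the plants of a given order considered here share one stabilizing ADRC controller, and the obstruction appears only when the bandwidth is limited. We know of no earlier result that determines the resulting tradeoff.

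The main contribution of this paper is to determine it, for plants with order and relative degree $n$, a known input coefficient, and poles in the closed unit disk. With $m$ tuning parameters that depend continuously on the plant, the least closed-loop bandwidth is
\[
\Bigl(\frac{32}{3\sqrt3}+o(1)\Bigr)\Bigl(\frac{n}{m\ln(en/m)}\Bigr)^2
\qquad\text{as } m\to\infty \text{ and } n/m\to\infty .
\]
The same expression is correct up to absolute constant factors for all $1\le m<n$ (Theorem~\ref{th:par}). Theorem~\ref{th:list} is the corresponding result for finite lists of controllers, and it needs no continuity. The same orders hold for the largest observer or state-feedback eigenvalue, provided that gain is not hidden in the estimate of the input coefficient (Corollary~\ref{co:gains}). The lower bounds limit how far the result of~\cite{BSN} can be freed from its knowledge of the plant. The upper bounds show that the eigenvalue assignment of~\cite{BSN}, applied to an approximate model with a suitable target spectrum, reaches that limit.

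\section{Notation}

We write $x_+=\max\{x,0\}$, $\mathrm i$ for the imaginary unit, and $\mathbf e_k$ for the $k$th standard basis vector. Roots are counted with multiplicity. For a monic polynomial $A$ of degree $q$, let $p_k(A)$ be the sum of the $k$th powers of its roots. When $|s|$ exceeds the moduli of the roots,
\begin{equation}\label{eq:log}
\ln\frac{A(s)}{s^q}=-\sum_{k\ge1}\frac{p_k(A)}{k s^k}.
\end{equation}
For $n\ge2$, let $\Pn$ be the compact set of real monic polynomials of degree $n$ with all roots in $|s|\le1$. Thus $|p_k(P)|\le n$ for $P\in\Pn$. For a bandwidth $R>0$ we put
\begin{equation}\label{eq:E}
\kappa\triangleq\frac{4}{3\sqrt3},\qquad
\gamma\triangleq\sqrt{8\kappa},\qquad
E\triangleq\frac{\gamma n}{\sqrt R},
\end{equation}
so that $\gamma^2=32/(3\sqrt3)$. In the theorems of Sections~\ref{sec:nec} and~\ref{sec:suf}, a number $\epsilon$ is fixed, and $o(\cdot)$ refers to the limit $\min\{R,E\}\to\infty$, uniformly over plants and controllers. In this limit $n/E\to\infty$.

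\section{Canonical Form and ADRC}

Following~\cite{BSN}, we consider the plant
\[
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=a_1x_1+\dots+a_nx_n+d+bu,\qquad y=x_1,
\]
where $d$ is a constant disturbance. The coefficient $b\ne0$ is fixed and known, which can only help the designer. We identify the plant with
\[
P(s)=s^n-a_ns^{n-1}-\dots-a_1
\]
and assume that $P\in\Pn$. Any other known bound on the moduli of the poles reduces to this one by a change of time scale. The controller is
\begin{equation}\label{eq:adrc}
u=-\frac1{\hat b}(K\hat x+\hat d),\qquad
\begin{bmatrix}\dot{\hat x}\\ \dot{\hat d}\end{bmatrix}
=J\begin{bmatrix}\hat x\\ \hat d\end{bmatrix}+\hat b\,\mathbf e_nu-G(\hat x_1-y),
\end{equation}
where $J$ is the upper shift matrix of size $n+1$. Its parameters are the constants $K=[k_1,\dots,k_n]$, $G=[g_1,\dots,g_{n+1}]^T$ and $\hat b\neq0$.

\subsection{Closed-Loop System}

Define the nominal polynomial $\hat Q$, and polynomials $D$ and $N$, by
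\[
\hat Q(s)\triangleq(s^n+k_ns^{n-1}+\dots+k_1)(s^{n+1}+g_1s^n+\dots+g_{n+1})=s^{n+1}D(s)+N(s),
\]
where $D$ is monic of degree $n$ and $\deg N\le n$. The roots of $\hat Q$ are the state-feedback and observer eigenvalues, and we call them the \emph{nominal eigenvalues}. As in~\cite{BSN}, they are not required to be stable. Let $Q_P$ be the characteristic polynomial of the closed loop with the plant $P$.

The first lemma is the argument of~\cite{BSN} and~\cite{ZT} for general $n$. It includes the extension conjectured in~\cite{BSN}, by the route anticipated there.

\begin{lemma}[Eigenvalue Assignment]\label{lm:assign}
We have $Q_P=sDP+(b/\hat b)N$. For each plant $P$ and each real monic $Q^*$ of degree $2n+1$, there are gains with $\hat b=b$ and $Q_P=Q^*$.
\end{lemma}

\begin{IEEEproof}
The state matrix $J-\mathbf e_n[K\ \ 1]-G\mathbf e_1^T$ of the controller has a zero last column. Its characteristic polynomial is therefore $sD_1$, with $D_1$ monic of degree $n$. The transfer function from $y$ to $u$ is $-N_1/(\hat bsD_1)$ with $\deg N_1\le n$, and neither $D_1$ nor $N_1$ depends on $\hat b$. Hence $Q_P=sD_1P+(b/\hat b)N_1$. For $P=s^n$ and $\hat b=b$, the separation principle gives $Q_P=\hat Q$. Thus $D_1=D$ and $N_1=N$.

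Given $Q^*$, divide it by $sP$ to obtain a quotient $D$ and a remainder $N$. The polynomial $s^{n+1}D+N$ is a product of $n$ real quadratics and one real linear factor. These can be grouped into monic factors of degrees $n$ and $n+1$, whose coefficients are $K$ and $G$.
\end{IEEEproof}

Lemma~\ref{lm:assign} gives $Q_P/(sDP)=1+O(s^{-n-1})$ at infinity. By~\eqref{eq:log}, $p_k(Q_P)=p_k(D)+p_k(P)$ for $1\le k\le n$. Consequently, two plants $P$ and $\tilde P$ under the same controller satisfy
\begin{equation}\label{eq:sums}
p_k(Q_P)-p_k(Q_{\tilde P})=p_k(P)-p_k(\tilde P),\qquad 0\le k\le n.
\end{equation}

We say that a controller \emph{serves $P$ at bandwidth $R$} if every root of $Q_P$ satisfies $\re s<0$ and $|s|\le R$. A bound on $G$ alone would not be a useful measure, because gain can be moved between $K$ and $G$ without changing the loop~\cite[Remark IV.6]{BSN}. The next lemma shows that lower bounds on the bandwidth are also lower bounds on the nominal eigenvalues.

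\begin{lemma}[Low Gains Imply Low Bandwidth]\label{lm:gains}
Suppose that $|b/\hat b|\le8$ and that the nominal eigenvalues have modulus at most $\omega$, where $\omega\ge1$. Then for every $P\in\Pn$, the roots of $Q_P$ have modulus less than $10\omega$.
\end{lemma}

\begin{IEEEproof}
Let $|s|\ge10\omega$. Then $|\hat Q(s)|\ge(0.9|s|)^{2n+1}$ and
\[
|N(s)|\le\sum_{i=0}^n\binom{2n+1}{i}\omega^{2n+1-i}|s|^i\le4^n\omega^{n+1}|s|^n .
\]
Hence $|N/\hat Q|\le2^{-n}/9$. Since $Q_P/\hat Q=(P/s^n)(1-N/\hat Q)+(b/\hat b)N/\hat Q$, we obtain $|Q_P/\hat Q|\ge\frac89(0.9^n-2^{-n})>0$.
\end{IEEEproof}

\subsection{Tuning Problems}

An \emph{$m$-parameter tuning rule} consists of a continuous map $\sigma:\Pn\to\real^m$ and an arbitrary assignment of a controller~\eqref{eq:adrc} to each value of $\sigma$. The vector $\sigma(P)$ may be a set of measured features of the plant, or the settings of $m$ tuning knobs. Some regularity of $\sigma$ is needed, since otherwise one real number could encode the whole plant.

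\begin{problem}[Tuning with $m$ Parameters]\label{pr:par}
Find the infimum $\Rpar(n,m)$ of the $R$ for which some $m$-parameter tuning rule gives every $P\in\Pn$ a controller that serves it at bandwidth $R$.
\end{problem}

The second problem drops continuity and counts bits instead. It covers, for example, knobs with finitely many positions, however those positions are chosen.

\begin{problem}[Tuning from a Finite List]\label{pr:list}
Find the infimum $\Rlist(n,M)$ of the $R$ for which there are $M$ controllers such that every $P\in\Pn$ is served at bandwidth $R$ by at least one of them.
\end{problem}

Both quantities are nonincreasing in their second argument. Both are finite, because a single high-gain controller stabilizes all of $\Pn$; the appendix recalls the standard argument. Lemma~\ref{lm:assign} says that $\Rpar(n,n)=0$.

\section{Model Accuracy Necessary for Low Bandwidth}\label{sec:nec}

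We first ask how close two plants must be if one controller serves both. The constant $\kappa$ enters through the geometry of the half-disk $\mathcal H=\{z:|z|\le1,\ \re z\le0\}$.

Let $\Phi$ map the exterior of $\mathcal H$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Green function $V=\ln|\Phi|$, extended by zero on $\mathcal H$, is continuous. It satisfies $V(z)\ge\ln|z|$, because $\mathcal H$ lies in the unit disk. Put $X(\eta)=\max\{\re z:V(z)\le\eta\}$. The following lemma is proved in the appendix.

\begin{lemma}[Green Function of the Half-Disk]\label{lm:green}
We have $V(z)\le(\kappa+o(1))|z|$ as $z\to0$, and $X(\eta)\le(1+o(1))\eta/\kappa$ as $\eta\to0^+$.
\end{lemma}

The Faber polynomial $F_k$ is the polynomial part of $\Phi^k$ at infinity. It has degree $k$, and it is real by symmetry. We use two classical facts~\cite{KP}. First, for a convex set, $|F_k-\Phi^k|\le1$ in the exterior. With the maximum principle, this gives
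\begin{equation}\label{eq:faber}
e^{kV(z)}-1\le|F_k(z)|\le2e^{kV(z)},\qquad z\in\mathbb C .
\end{equation}
Second, an entire function $f$ has an everywhere convergent expansion $\sum_kc_kF_k$, with $|c_k|\le e^{-k\eta}\max_{V(z)=\eta}|f(z)|$ for every $\eta>0$. Applying this to the exponential is a standard technique; see~\cite{BR}.

\begin{lemma}[Approximation of the Exponential]\label{lm:exp}
For each $\epsilon\in(0,1)$ there is an $\eta>0$ with the following property. For all $n$ and all $0\le T\le(1-\epsilon)\kappa n$, some polynomial of degree at most $n$ is within $(4/\eta)e^{-\epsilon^2\eta n/2}$ of $e^{Tz}$ on the set $V(z)\le\epsilon^2\eta/2$.
\end{lemma}

\begin{IEEEproof}
Choose $\eta$ with $X(\eta)\le(1+\epsilon)\eta/\kappa$. The Faber coefficients of $e^{Tz}$ then satisfy $|c_k|\le e^{(1-\epsilon^2)\eta n-k\eta}$. On the stated set,~\eqref{eq:faber} gives
\[
\sum_{k>n}|c_kF_k(z)|\le2e^{-\epsilon^2\eta n/2}\sum_{i\ge1}e^{-i\eta/2}\le\frac4\eta e^{-\epsilon^2\eta n/2}.
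\]
\end{IEEEproof}

The proof of the next theorem compares the traces of the two closed-loop transition matrices. Their difference is bounded, by stability. For a time of about $\kappa n/R$, it follows the corresponding difference for the plants, by~\eqref{eq:sums}. Shared unstable poles force many of its moments to vanish, which is a form of the usual interpolation constraint in simultaneous stabilization~\cite{Blondel}. We test these moments against a function that is large on the initial interval and small afterwards. A similar device is used for polynomials with bounded coefficients in~\cite{BEK}.

\begin{theorem}[Necessary Accuracy]\label{th:nec}
Fix $\epsilon\in(0,1/2)$, and let $R$ and $E$ be sufficiently large in terms of $\epsilon$. Let $P,\tilde P\in\Pn$ both be divisible by $(s-1)^\ell$, where $\ell\ge(1-\epsilon)n$. If one controller serves both plants at bandwidth $R$, then
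\begin{equation}\label{eq:nec}
|p_k(P)-p_k(\tilde P)|\le n^2R^{k/2}e^{-(1-2\epsilon)E}\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $\Delta_k=p_k(P)-p_k(\tilde P)$, $Q=Q_P$ and $\tilde Q=Q_{\tilde P}$. Define
\[
f(t)\triangleq\frac1{6n}\Bigl(\sum_{Q(\zeta)=0}e^{t\zeta}-\sum_{\tilde Q(\zeta)=0}e^{t\zeta}\Bigr).
\]
This function is real, and stability gives $|f(t)|\le1$ for $t\ge0$.

\emph{Step 1: Vanishing moments.}
The difference $Q-\tilde Q=sD(P-\tilde P)$ is divisible by $(s-1)^\ell$, and $\tilde Q(1)\ne0$. Hence $Q/\tilde Q=1+O((s-1)^\ell)$ near $s=1$. The Laplace transform of $6nf$ is the logarithmic derivative of $Q/\tilde Q$, so it has a zero of order at least $\ell-1$ at $s=1$. Therefore
\begin{equation}\label{eq:mom}
\int_0^\infty f(t)\,t^ie^{-t}\,dt=0,\qquad 0\le i\le\ell-2 .
\end{equation}

\emph{Step 2: The initial interval.}
Put
\[
\tau\triangleq(1-\epsilon)\frac{\kappa n}R,\qquad
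h\triangleq\Bigl\lceil\frac{3E}{\ln R}\Bigr\rceil,\qquad
r(t)\triangleq\frac1{6n}\sum_{k=1}^h\frac{\Delta_kt^k}{k!}.
\]
Note that $\tau=(1-\epsilon)(\kappa/\gamma)E/\sqrt R$ and $1/\tau=8n/((1-\epsilon)E^2)$. For large $R$ and $E$ it follows that
\begin{equation}\label{eq:sizes}
h=o(E),\qquad \tau=o(E),\qquad 1/\tau\le n,\qquad h/\tau\le\sqrt R,\qquad e\tau/h\le R^{-1/3}.
\end{equation}
Let $0\le t\le\tau$, and apply Lemma~\ref{lm:exp} with $T=tR$. We use the approximation at $z=\zeta/R$, where $\zeta$ ranges over the $6n+2$ roots of $Q$, $\tilde Q$, $P$ and $\tilde P$. This is allowed because $V(\zeta/R)=0$ for the closed-loop roots and $V(\zeta/R)=o(1)$ for the plant roots. By~\eqref{eq:sums}, the approximating polynomial gives the same difference of sums over the roots of $Q,\tilde Q$ as over those of $P,\tilde P$. Thus
\[
\Bigl|f(t)-\frac1{6n}\sum_{k\ge1}\frac{\Delta_kt^k}{k!}\Bigr|\le\frac8\eta e^{-\epsilon^2\eta n/2}\le\frac12e^{-E},
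\]
since $n/E\to\infty$. For $k>h$ we have $|\Delta_k|\le2n$ and $\tau^k/k!\le(e\tau/h)^k\le R^{-k/3}$. These terms contribute at most $\sum_{k>h}R^{-k/3}\le\frac12e^{-E}$. Hence
\begin{equation}\label{eq:fr}
|f(t)-r(t)|\le e^{-E},\qquad 0\le t\le\tau .
\end{equation}

\emph{Step 3: A test function.}
Let $j=\lfloor(\ell-2)/h\rfloor$, so that $(1-\epsilon-o(1))n\le jh\le n$. The Laguerre polynomials $\mathcal L_j(v)=\sum_i\binom ji(-v)^i/i!$ satisfy $\mathcal L_j'=-\sum_{i<j}\mathcal L_i$, and $|\mathcal L_j(v)|\le e^{v/2}$ for $v\ge0$~\cite{Szego}. Define the polynomial
\[
\psi(v)\triangleq\frac{1-\mathcal L_j(v)}{jv},
\]
which has degree $j-1$. For $v\ge0$, the two facts give $|\psi(v)|\le e^{v/2}$ and $jv|\psi(v)|\le2e^{v/2}$. Adding these,
\begin{equation}\label{eq:psiplus}
|\psi(v)|\le\frac{3e^{v/2}}{1+jv},\qquad v\ge0 .
\end{equation}
On the negative axis,
\[
\psi(-v/j)=\frac1v\sum_{i=1}^j\binom ji\frac{v^i}{j^i\,i!}
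\]
is positive and nondecreasing in $v>0$. For $v\ge1$ it is at most $\sum_iv^i/(i!)^2\le e^{2\sqrt v}$. For a lower bound, keep only the term $i=\lfloor\sqrt v\rfloor$, which is at least $v^{-1}(1-i/j)^i\,i^{2i}/(i!)^2$. By Stirling's formula,
\begin{equation}\label{eq:psiminus}
\psi(-v/j)\ge e^{(2-o(1))\sqrt v}\qquad\text{if }v\to\infty\text{ and }\sqrt v/j\to0 .
\end{equation}

Now set
\[
\alpha\triangleq\frac{2(1-\epsilon)}h,\qquad Y\triangleq j\alpha\tau,\qquad w(t)\triangleq e^{\tau-t}\psi\bigl(\alpha(t-\tau)\bigr)^h .
\]
Direct substitution gives $2h\sqrt Y=(1-\epsilon)E\sqrt{jh/n}$. Hence $Y\to\infty$ and $\sqrt Y/j\to0$. The function $w$ is positive and decreasing on $[0,\tau]$. Taking $v=Y$ in the upper bound above, and $v=(1-\epsilon)Y$ in~\eqref{eq:psiminus}, we find
\begin{equation}\label{eq:wsize}
w(0)\le e^{\tau+(1-\epsilon)E}\le e^E,\qquad w(\epsilon\tau)\ge e^{((1-\epsilon)^2-o(1))E}.
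\end{equation}
For $t\ge\tau$ we have $1+j\alpha(t-\tau)\ge t/\tau$, because $Y\ge1$. So~\eqref{eq:psiplus} gives
\begin{equation}\label{eq:wtail}
|w(t)|\le3^he^{-\epsilon(t-\tau)}(\tau/t)^h,\qquad t\ge\tau .
\end{equation}

\emph{Step 4: Conclusion.}
Write $r(t)=\sum_kr_kt^k$ and $\|r\|=\sum_k|r_k|\tau^k$. Then $|r(t)|\le\|r\|\max\{1,t/\tau\}^h$ for $t\ge0$. The function $r(t)w(t)e^t$ is a polynomial of degree at most $jh\le\ell-2$, so $\int_0^\infty frw\,dt=0$ by~\eqref{eq:mom}. Using~\eqref{eq:fr}, \eqref{eq:wsize} and~\eqref{eq:wtail},
\[
\int_0^\tau r^2w\,dt=\int_0^\tau(r-f)rw\,dt-\int_\tau^\infty frw\,dt\le\Bigl(\tau+\frac{3^h}\epsilon\Bigr)\|r\| .
\]
For a bound in the other direction, expand $r(\tau v)$ in the orthonormal Legendre polynomials on $0\le v\le\epsilon$. Their coefficients grow at most exponentially with the degree, so $\|r\|^2\le C_\epsilon^h\int_0^\epsilon r(\tau v)^2dv$ for a constant $C_\epsilon$. Therefore
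\[
\int_0^\tau r^2w\,dt\ge w(\epsilon\tau)\,\tau\,C_\epsilon^{-h}\|r\|^2 .
\]
Combining the two bounds with~\eqref{eq:sizes} and~\eqref{eq:wsize}, and using $(1-\epsilon)^2>1-2\epsilon$, we get
\[
\|r\|\le n\,e^{-((1-\epsilon)^2-o(1))E}\le\frac n6e^{-(1-2\epsilon)E}.
\]
For $k\le h$ we have $|\Delta_k|=6n\,k!\,|r_k|\le6n(h/\tau)^k\|r\|$, which gives~\eqref{eq:nec}. For $k>h$ we have $R^{k/2}\ge e^E$, and~\eqref{eq:nec} follows from $|\Delta_k|\le2n$.
\end{IEEEproof}

\section{Eigenvalue Assignment with an Approximate Model}\label{sec:suf}

We now show that essentially the same accuracy is sufficient, for all plants in $\Pn$. The design is the eigenvalue assignment of Lemma~\ref{lm:assign}, applied to a model $P_0$. The target has $n$ slow eigenvalues, and $n+1$ further eigenvalues at the zeros of a shifted and scaled Faber polynomial. Put
\[
\rho_0\triangleq\frac{\sqrt R}{\ln R}.
\]

\begin{theorem}[Sufficient Accuracy]\label{th:suf}
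Fix $\epsilon\in(0,1/2)$, and let $R$ and $E$ be sufficiently large in terms of $\epsilon$. There is a real monic $Q^*$ of degree $2n+1$, depending only on $n$, $R$ and $\epsilon$, with the following property. Let $P_0\in\Pn$, and choose gains with $\hat b=b$ and $Q_{P_0}=Q^*$. Then the nominal eigenvalues have modulus less than $R$, and the controller serves at bandwidth $R$ every $P\in\Pn$ such that
\begin{equation}\label{eq:suf}
|p_k(P)-p_k(P_0)|\le\rho_0^k\,e^{-(1+2\epsilon)E}\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $j=\lceil3E\rceil$, which is at most $n$, and let $\xi=X(1/n)=O(1/n)$. Define
\[
S(s)\triangleq(s+1)^{n-j}(s+9\rho_0)^j,\qquad H(s)\triangleq F_{n+1}\Bigl(\frac{(1+\epsilon)s}R+\xi\Bigr),
\]
and let $Q^*$ be the monic multiple of $SH$. For the rest of the proof, multiply $D$, $N$ and every $Q_P$ by the leading coefficient of $SH$. This changes no roots, and it gives
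\begin{equation}\label{eq:split}
SH=sDP_0+N,\qquad Q_P=SH+(P-P_0)sD .
\end{equation}

\emph{Step 1: Lower bounds on $H$ and $S$.}
If $\re z\ge\xi$, then $V(z)\ge1/n$ by the definition of $X$. If $|s|\ge R$, then the argument of $F_{n+1}$ has modulus at least $1+\epsilon/2$. Since $n/E\to\infty$,~\eqref{eq:faber} gives
\begin{equation}\label{eq:H}
|H(s)|\ge1\quad(\re s\ge0),\qquad |H(s)|\ge e^{4E}\quad(|s|\ge R).
\end{equation}
Next, let $\omega$ be real and $|z|\le1$. If $z$ is real, then $|\mathrm i\omega-z|\le|\mathrm i\omega+1|$. For a conjugate pair,
\[
|(\mathrm i\omega-z)(\mathrm i\omega-\bar z)|^2=(|z|^2-\omega^2)^2+4\omega^2(\re z)^2\le(1+\omega^2)^2 .
\]
By the maximum principle, every $P\in\Pn$ therefore satisfies
\begin{equation}\label{eq:PS}
|P(s)|\le|s+1|^n\le|S(s)|,\qquad\re s\ge0 .
\end{equation}

\emph{Step 2: Upper bounds on $D$ and $N$.}
Let $\rho_1=\sqrt{2R/\kappa}$ and $\rho_2=(1+1/E)\rho_1$. The radius $\rho_1$ is chosen so that $\kappa n\rho_1/R=2n/\rho_1=E/2$. On the annulus $\rho_1\le|s|\le\rho_2$, Lemma~\ref{lm:green} and~\eqref{eq:faber} give $|H|\le e^{(1+\epsilon+o(1))E/2}$. On the same annulus,
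\[
\Bigl|\frac S{P_0}\Bigr|\le\Bigl(\frac{\rho_1+1}{\rho_1-1}\Bigr)^n\Bigl(1+\frac{9\rho_0}{\rho_1}\Bigr)^j=e^{(1+o(1))E/2}.
\]
Hence the maximum $\mu$ of $|SH/P_0|$ on the annulus is at most $e^{(1+\epsilon/2+o(1))E}$.

In $|s|>1$ we have $SH/P_0=sD+N/P_0$, and $N/P_0$ is analytic there and at infinity. So $sD$ consists of the positive powers in the Laurent series of $SH/P_0$. Cauchy's estimates on $|s|=\rho_2$ give
\[
|sD|\le\mu\sum_{k\ge1}(\rho_1/\rho_2)^k=E\mu,\qquad |s|\le\rho_1.
\]
It follows that $|N/P_0|\le(E+1)\mu$ on $|s|=\rho_1$, and hence also outside this circle. With $B\triangleq e^{(1+\epsilon)E}$, we obtain
\begin{equation}\label{eq:DN}
|sD|\le B\quad(|s|\le\rho_1),\qquad|N/P_0|\le B\quad(|s|\ge\rho_1).
\end{equation}

\emph{Step 3: No roots with $|s|\ge R$.}
Let $P\in\Pn$ be arbitrary, and let $|s|\ge R$. Then
\[
\Bigl|\frac{P_0}S\Bigr|\le\Bigl(\frac{R+1}{R-9\rho_0}\Bigr)^n=e^{o(E)},\qquad
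\Bigl|\frac P{P_0}\Bigr|\ge\Bigl(\frac{R-1}{R+1}\Bigr)^n=e^{-o(E)} .
\]
By~\eqref{eq:H} and~\eqref{eq:DN}, the ratio $\Theta\triangleq N/(SH)$ satisfies $|\Theta|\le e^{-2E}$. Therefore $Q_P/(SH)=(P/P_0)(1-\Theta)+\Theta\ne0$. The case $P=s^n$ proves the claim about the nominal eigenvalues.

\emph{Step 4: No roots with $\re s\ge0$.}
Let $P$ satisfy~\eqref{eq:suf}, and let $\re s\ge0$. By~\eqref{eq:split}, it is enough to show that $|(P-P_0)sD/(SH)|<1$.

Suppose that $|s|\le2\rho_0$, which is less than $\rho_1$. Then $|s+1|\le\frac13|s+9\rho_0|$. By~\eqref{eq:PS}, both $|P/S|$ and $|P_0/S|$ are at most $3^{-j}\le e^{-3E}$. By~\eqref{eq:H} and~\eqref{eq:DN}, the ratio in question is at most $2e^{-3E}B<1$.

Suppose that $|s|\ge2\rho_0$. Then~\eqref{eq:log} and~\eqref{eq:suf} give $|P/P_0-1|\le2e^{-(1+2\epsilon)E}$. By~\eqref{eq:H}--\eqref{eq:DN}, the quantity $|sDP_0/(SH)|=|1-\Theta|$ is at most $B$ if $|s|\le\rho_1$, and at most $1+B$ if $|s|\ge\rho_1$. The ratio in question is at most $2e^{-(1+2\epsilon)E}(1+B)<1$.
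\end{IEEEproof}

\section{Tuning with Limited Knowledge of the Plant}

To apply Theorem~\ref{th:nec}, we need a family of plants whose power sums vary independently.

\begin{lemma}[Plants with Prescribed Power Sums]\label{lm:cube}
For $1\le q\le n$ there is a continuous map $\theta\mapsto P_\theta$ from $[-1,1]^q$ to $\Pn$ such that $(s-1)^{n-q}$ divides $P_\theta$ and
\[
p_k(P_\theta)=n-q+q\,5^{-k}\theta_k,\qquad1\le k\le q .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Omega(z)=\exp\bigl(-q\sum_{k=1}^q\theta_k(z/5)^k/k\bigr)$, and let $\Omega_q$ be its Taylor polynomial of degree at most $q$. We have $|\Omega|\ge(4/5)^q$ on $|z|\le1$, and $|\Omega|\le2^q$ on $|z|=5/2$. For $|z|\le1$, Cauchy's estimates give
\[
|\Omega-\Omega_q|\le2^q\sum_{k>q}(2/5)^k=\tfrac23(4/5)^q<|\Omega| .
\]
Thus $\Omega_q$ has no zero in $|z|\le1$, and $P_\theta(s)\triangleq(s-1)^{n-q}s^q\Omega_q(1/s)$ lies in $\Pn$. The power sums follow from~\eqref{eq:log}, because $\ln\Omega_q=\ln\Omega+O(z^{q+1})$.
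\end{IEEEproof}

\subsection{Tuning with Few Parameters}

We can now solve Problem~\ref{pr:par}. The lower bound uses the Borsuk--Ulam theorem in the way that is standard for nonlinear widths~\cite{DHM}: a continuous map from the boundary of $[-1,1]^{m+1}$ to $\real^m$ takes the same value at some pair $\theta,-\theta$.

\begin{theorem}[Least Bandwidth with $m$ Parameters]\label{th:par}
There are absolute constants $c_1,c_2>0$ such that, for all $1\le m<n$,
\[
c_1\le\Rpar(n,m)\Bigl(\frac{m\ln(en/m)}n\Bigr)^2\le c_2 .
\]
The middle expression tends to $32/(3\sqrt3)$ when $m\to\infty$ and $n/m\to\infty$.
\end{theorem}

\begin{IEEEproof}
Let $\lambda=\ln(en/m)$ and $\Lambda=m\lambda$. For a constant $c>0$, consider the bandwidth $R=(\gamma n/(c\Lambda))^2$, for which $E=c\Lambda$.

First let $n/m\to\infty$. Then $R\to\infty$ and $E\to\infty$, and both $\ln(5\sqrt R)$ and $\ln\rho_0$ equal $(1+o(1))\lambda$. Since $x\ln(en/x)$ increases on $[1,n]$, we always have $\Lambda\ge\ln(en)$, and we have $\Lambda\ge2\ln(en/2)$ if $m\ge2$. For the same reason, $\ln n=o(\Lambda)$ if also $m\to\infty$.

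\emph{Lower bound.}
Suppose that a rule achieves bandwidth $R$. Apply Lemma~\ref{lm:cube} with $q=m+1\le\epsilon n$. There is a $\theta$ on the boundary of the cube with $\sigma(P_\theta)=\sigma(P_{-\theta})$, so these two plants receive the same controller. For some $k\le m+1$ we have $|\theta_k|=1$, and then their $k$th power sums differ by at least $5^{-k}$. Theorem~\ref{th:nec} gives
\[
(1-2\epsilon)E\le2\ln n+(m+1)\ln(5\sqrt R).
\]
Dividing by $\Lambda$,
\[
(1-2\epsilon)c\le\frac{2\ln n}\Lambda+1+\frac1m+o(1).
\]
The right side is at most $4+o(1)$, so the inequality fails for $\epsilon=1/4$ and $c=9$. If also $m\to\infty$, it fails for every $c>1$ once $\epsilon$ is small enough. In these cases $\Rpar(n,m)\ge R$.

\emph{Upper bound.}
Take $\sigma(P)=(a_n,\dots,a_{n-m+1})$. For each value of $\sigma$, pick any $P_0\in\Pn$ with that value and use the controller of Theorem~\ref{th:suf}. By Newton's identities, $p_k(P)=p_k(P_0)$ for $k\le m$. Thus~\eqref{eq:suf} holds if $2n\le\rho_0^{m+1}e^{-(1+2\epsilon)E}$, that is, if
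\[
(1+2\epsilon)c+\frac{\ln(2n)}\Lambda\le1+\frac1m-o(1).
\]
The ratio $\ln(2n)/\Lambda$ is at most $1$ for $m=1$, and at most $1/2+o(1)$ for $m\ge2$. So the condition holds for $\epsilon=c=1/4$. If also $m\to\infty$, it holds for every $c<1$ once $\epsilon$ is small enough.

This proves the limit. It also proves the two-sided bound whenever $n/m\ge C_0$, for some absolute constant $C_0$.

\emph{The range $n/m<C_0$.}
Here $1\le n/\Lambda\le C_0$, so we must bound $\Rpar$ between positive constants. Apply Lemma~\ref{lm:cube} with $q=n$, and apply the Borsuk--Ulam theorem to the first $m+1$ coordinates of $\theta$, with the others zero. This gives two plants with the same controller whose $k$th power sums differ by $2n5^{-k}$, for some $k\le n$. If the rule achieves a bandwidth $R$, then~\eqref{eq:sums} bounds this difference by $6nR^k$. Hence $R\ge1/15$.

For the upper bound when $n\ge C_0$, put $m'=\lfloor n/C_0\rfloor\le m$. Then $C_0\le n/m'\le2C_0$, so $\Rpar(n,m)\le\Rpar(n,m')$ is bounded by the case already proved. Only finitely many $n$ remain, and $\Rpar$ is finite for each.
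\end{IEEEproof}

\begin{remark}[Which Parameters Matter]
\rm In the limit of Theorem~\ref{th:par}, no choice of $m$ continuous features does better than the $m$ leading coefficients $a_n,\dots,a_{n-m+1}$. Any model in $\Pn$ that matches them may be used for the eigenvalue assignment.
\end{remark}

\subsection{Tuning from a Finite List}

The same two accuracy bounds solve Problem~\ref{pr:list}, by packing and covering.

\begin{theorem}[Least Bandwidth with $M$ Controllers]\label{th:list}
There are absolute constants $c_3,c_4>0$ such that, for all $n\ge2$ and $n\le M\le e^{n^2}$, with $L=\ln M$,
\[
c_3\le\Rlist(n,M)\,\frac{L\ln(en^2/L)}{n^2}\le c_4 .
\]
The middle expression tends to $32/(3\sqrt3)$ when $L/\ln n\to\infty$ and $n^2/L\to\infty$.
\end{theorem}

\begin{IEEEproof}
Let $M(n,R)$ be the least number of controllers that serve all of $\Pn$ at bandwidth $R$. We first show that, for fixed $\epsilon\in(0,1/2)$ and large $R$ and $E$,
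\begin{equation}\label{eq:count}
\frac{\bigl((1-2\epsilon)E-3\ln n\bigr)_+^2}{2\ln(5\sqrt R)}\le\ln M(n,R)\le\frac{\bigl((1+2\epsilon)E+\ln(4n)\bigr)^2}{2\ln\rho_0}.
\end{equation}

\emph{Packing.}
Put $W=(1-2\epsilon)E-2\ln n$ and $\nu=\ln(5\sqrt R)$. Then $1\le\nu\le\ln n$, because $5\sqrt R=5\gamma n/E$. Apply Lemma~\ref{lm:cube} with $q=\lfloor\epsilon n\rfloor$. Let each $\theta_k$ range over a grid in $[-1,1]$ with spacing $2e^{k\nu-W}$ and at least $\max\{1,e^{W-k\nu}\}$ points. Any two of the resulting plants violate~\eqref{eq:nec}, so they need different controllers. Since $W\le E=o(n)$, we have $W<k\nu$ for all $k>q$. Hence
\[
\ln M(n,R)\ge\sum_{k\ge1}(W-k\nu)_+\ge\frac{(W-\nu)_+^2}{2\nu},
\]
which gives the left inequality of~\eqref{eq:count}.

\emph{Covering.}
Let $\delta_k$ be the right side of~\eqref{eq:suf}. For each $k$, divide the range $[-n,n]$ of $p_k$ into $\lceil2n/\delta_k\rceil\le\max\{1,4n/\delta_k\}$ intervals of length at most $\delta_k$. These intervals partition $\Pn$ into finitely many cells. By Theorem~\ref{th:suf}, a controller designed for one plant in a cell serves the whole cell. With $U=(1+2\epsilon)E+\ln(4n)$, we obtain
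\[
\ln M(n,R)\le\sum_{k\ge1}(U-k\ln\rho_0)_+\le\frac{U^2}{2\ln\rho_0}.
\]

\emph{Solving for the bandwidth.}
Let $\lambda=\ln(en^2/L)$ and $\Lambda=\sqrt{L\lambda}$. Take $R=(\gamma n/(c\Lambda))^2$, so that $E=c\Lambda$, and let $n^2/L\to\infty$. Then $n$, $R$ and $E$ tend to infinity, and both denominators in~\eqref{eq:count} equal $(1+o(1))\lambda$. Since $x\ln(en^2/x)$ increases on $(0,n^2]$ and $L\ge\ln n$, we have $\Lambda\ge(\sqrt2-o(1))\ln n$. For the same reason, $\ln n=o(\Lambda)$ if $L/\ln n\to\infty$.

By~\eqref{eq:count}, $M$ controllers can achieve bandwidth $R$ only if
\[
(1-2\epsilon)c\le1+\frac{3\ln n}\Lambda+o(1),
\]
and they do achieve it if
\[
(1+2\epsilon)c+\frac{\ln(4n)}\Lambda\le1-o(1).
\]
With $\epsilon=1/4$, the first condition fails for $c=9$ and the second holds for $c=1/6$. If $L/\ln n\to\infty$, the first fails for every $c>1$ and the second holds for every $c<1$, once $\epsilon$ is small enough. This proves the limit, and the two-sided bound whenever $n^2/L\ge C_0$, for some absolute constant $C_0$.

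\emph{The range $n^2/L<C_0$.}
Again we must bound $\Rlist$ between positive constants. Suppose that $M$ controllers achieve a bandwidth $R<1/30$. Apply Lemma~\ref{lm:cube} with $q=n$, and let $\theta_k$ range over a grid with spacing $2(30R)^k$ and at least $(30R)^{-k}$ points. Any two of these plants have $k$th power sums that differ by at least $2n(6R)^k>6nR^k$, for some $k\le n$. By~\eqref{eq:sums}, they need different controllers. Therefore
\[
n^2\ge L\ge\sum_{k=1}^nk\ln\frac1{30R}\ge\frac{n^2}2\ln\frac1{30R},
\]
and so $R\ge e^{-2}/30$.

For the upper bound, put $M'=\lfloor e^{n^2/C_0}\rfloor\le M$. For large $n$ we have $M'\ge n$ and $C_0\le n^2/\ln M'\le2C_0$. Then $\Rlist(n,M)\le\Rlist(n,M')$ is bounded by the case already proved. Only finitely many $n$ remain.
\end{IEEEproof}

\subsection{Consequences for the Gains and for Other Controllers}

\begin{corollary}[Observer and State-Feedback Eigenvalues]\label{co:gains}
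In Problems~\ref{pr:par} and~\ref{pr:list}, replace ``serves $P$ at bandwidth $R$'' by ``stabilizes $P$, has $|b/\hat b|\le8$, and has nominal eigenvalues of modulus at most $R$,'' and take the infimum over $R\ge1$. Then the two-sided bounds of Theorems~\ref{th:par} and~\ref{th:list} still hold, with different absolute constants.
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lm:gains}, the lower bounds lose at most a factor of $10$. The upper bounds use the controllers of Theorem~\ref{th:suf}, which have $\hat b=b$ and nominal eigenvalues of modulus less than $R$. For finitely many $n$, they use instead the single controller of the appendix, which also has $\hat b=b$.
\end{IEEEproof}

\begin{remark}[Model-Based Observers]
\rm The proof of Theorem~\ref{th:nec} uses only that the controller is linear, time-invariant and strictly proper, together with a count of the closed-loop eigenvalues. For such a controller of order $n_c$, replace $sD$ by its characteristic polynomial and $6n$ by $2(n+n_c)$. The same proof gives~\eqref{eq:nec} with $n(n+n_c)$ in place of $n^2$. If $n_c$ is at most a fixed power of $n$, this changes only the terms of order $\ln n$ in the proofs of Theorems~\ref{th:par} and~\ref{th:list}. Hence no such controller improves on the limit $32/(3\sqrt3)$. This includes the model-based observer with which ADRC is compared in~\cite{BSN}.
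\end{remark}

\section{Examples}

The following examples are consequences of the theorems. In both, we let $R\to\infty$ with $R=o(n^2/\ln^2n)$, so that $\ln n=o(E)$.

\subsection{One Unknown Stable Pole}

Let $P(s)=(s-1)^{n-1}(s+\beta)$, where only $\beta\in(0,1]$ is unknown. If one controller serves two values $\beta$ and $\tilde\beta$ at bandwidth $R$, then Theorem~\ref{th:nec} with $k=1$ gives $|\beta-\tilde\beta|\le e^{-(1-o(1))E}$. Conversely, the $k$th power sums differ by at most $k|\beta-\tilde\beta|\le\rho_0^k|\beta-\tilde\beta|$, so Theorem~\ref{th:suf} applies when $|\beta-\tilde\beta|\le e^{-(1+2\epsilon)E}$. The largest tolerable uncertainty in this one stable pole is therefore
\[
\exp\Bigl(-(\gamma+o(1))\frac n{\sqrt R}\Bigr),\qquad\gamma\approx2.48 .
\]

\subsection{Tuning by Trial and Error}

Suppose that a deterministic tuner tries one controller after another, and learns from each trial only whether the plant is served at bandwidth $R$. Until its first success, it follows a fixed list. Its least worst-case number of trials over $\Pn$ is therefore $M(n,R)$. By~\eqref{eq:count}, this number is
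\[
\exp\Bigl(\Bigl(\frac{32}{3\sqrt3}+o(1)\Bigr)\frac{n^2}{R\ln R}\Bigr).
\]

\section{Research Directions}

Our results describe the dependence on the plant order. We have not computed $c_1,\dots,c_4$, and the theorems give no useful numerical bound for a fixed small order such as $n=3$. Finding $\Rpar(3,1)$ and $\Rpar(3,2)$ would be of direct use in tuning. Lists with fewer than $n$ controllers also lie outside the range of Theorem~\ref{th:list}.

Corollary~\ref{co:gains} gives the order of the nominal eigenvalues but not their sharp constant. It is also open whether the upper bounds can be met with a stable observer matrix, which matters when the input saturates. Finally, we have required only stability. Adding a prescribed decay rate, or allowing plant zeros, would lead to further tradeoffs of the same kind.

\section{Conclusions}

For all-pole plants with a known input coefficient and poles in the unit disk, we have determined how the bandwidth required by ADRC falls as more is known about the plant. The bounds match up to absolute constants for $1\le m<n$ continuous parameters and for lists of $n\le M\le e^{n^2}$ controllers. They match asymptotically away from the ends of these ranges. A tuning rule with a fixed number of continuous parameters needs a bandwidth of order $n^2/\ln^2n$. A bandwidth independent of $n$ is possible, but only with a number of parameters proportional to the number in the full model.

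\appendix

\subsection{Proof of Lemma~\ref{lm:green}}

The map $z\mapsto(1+\mathrm iz)/(1-\mathrm iz)$ sends the exterior of $\mathcal H$ onto the sector of arguments in $(0,3\pi/2)$, and it sends $\infty$ to $-1$. Write
\[
\Bigl(\frac{1+\mathrm iz}{1-\mathrm iz}\Bigr)^{2/3}=\zeta=e^{v+\mathrm i\phi},\qquad0<\phi<\pi .
\]
Then $V=\ln\bigl(|\zeta-e^{-2\pi\mathrm i/3}|/|\zeta-e^{2\pi\mathrm i/3}|\bigr)$, and direct calculation gives
\[
\tanh V=\frac{\sqrt3\,\sin\phi}{2\cosh v+\cos\phi},\qquad
\re z=\frac{\sin(3\phi/2)}{\cosh(3v/2)+\cos(3\phi/2)} .
\]
As $z\to0$ outside $\mathcal H$, both $v$ and $\phi$ tend to zero, and $V/\re z\to4/(3\sqrt3)=\kappa$. Since $V=0$ on $\mathcal H$, the first claim follows.

For the second claim, it is enough to show that $\liminf V/\re z\ge\kappa$ along every sequence with $\re z>0$ and $V\to0$. Here $0<\phi<2\pi/3$, so $\sin\phi\ge\frac23\sin(3\phi/2)$. After passing to a subsequence, either $|v|\to\infty$, or $v\to v_0$ and $\phi\to0$. In the first case $V/\re z\to\infty$. In the second,
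\[
\frac V{\re z}\to\frac2{\sqrt3}\cdot\frac{\cosh(3v_0/2)+1}{2\cosh v_0+1}\ge\frac2{\sqrt3}\cdot\frac23=\kappa,
\]
because $\cosh(3v_0/2)-1\ge\frac94(\cosh v_0-1)$.

\subsection{A Single High-Gain Controller}

Fix $n$, and use the bandwidth parameterization $\hat Q=(s+1)^n(s+\omega)^{n+1}$ with $\hat b=b$. Then $Q_P=\hat Q+(P-s^n)sD$, and the coefficient of $s^{n-i}$ in $D$ is $O(\omega^i)$. As $\omega\to\infty$,
\[
\omega^{-n-1}Q_P(s)\to(s+1)^n,\qquad\omega^{-2n-1}Q_P(\omega s)\to s^n(s+1)^{n+1},
\]
uniformly for $s$ in compact sets and $P\in\Pn$. By Rouch\'e's theorem, for large $\omega$, every $Q_P$ has $n$ roots in $|s+1|<1/2$ and $n+1$ roots in $|s+\omega|<\omega/2$. This controller therefore serves all of $\Pn$ at bandwidth $2\omega$.

\begin{thebibliography}{99}

\bibitem{Han} J.~Han, ``From PID to active disturbance rejection control,'' \emph{IEEE Trans. Ind. Electron.}, vol.~56, no.~3, pp.~900--906, 2009.

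\bibitem{Gao} Z.~Gao, ``Scaling and bandwidth-parameterization based controller tuning,'' in \emph{Proc. American Control Conf.}, 2003, pp.~4989--4996.

\bibitem{FK} L.~B. Freidovich and H.~K. Khalil, ``Performance recovery of feedback-linearization-based designs,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~10, pp.~2324--2334, 2008.

\bibitem{ZHG} S.~Zhong, Y.~Huang, and L.~Guo, ``A parameter formula connecting PID and ADRC,'' arXiv:1910.14283, 2019.

\bibitem{BSN} J.~Berneburg, D.~Shishika, and C.~Nowzari, ``Asymptotic stability of active disturbance rejection control for linear SISO plants with low observer gains,'' arXiv:2310.08662, 2023.

\bibitem{ZT} R.~Zhou and W.~Tan, ``Analysis and tuning of general linear active disturbance rejection controllers,'' \emph{IEEE Trans. Ind. Electron.}, vol.~66, no.~7, 2019.

\bibitem{Zames} G.~Zames, ``On the metric complexity of causal linear systems: $\epsilon$-entropy and $\epsilon$-dimension for continuous time,'' \emph{IEEE Trans. Autom. Control}, vol.~24, no.~2, 1979.

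\bibitem{Anderson} B.~D.~O. Anderson, T.~S. Brinsmead, F.~De~Bruyne, J.~Hespanha, D.~Liberzon, and A.~S. Morse, ``Multiple model adaptive control. Part 1: Finite controller coverings,'' \emph{Int. J. Robust Nonlinear Control}, vol.~10, pp.~909--929, 2000.

\bibitem{Fu} M.~Fu, ``Minimum switching control for adaptive tracking,'' in \emph{Proc. 35th IEEE Conf. Decision and Control}, 1996, pp.~3749--3754.

\bibitem{PS} J.~A. Preiss and G.~S. Sukhatme, ``Suboptimal coverings for continuous spaces of control tasks,'' arXiv:2104.11865, 2021.

\bibitem{Zeng} X.~Zeng, Z.~Liu, Z.~Du, N.~Ozay, and M.~Sznaier, ``On the hardness of learning to stabilize linear systems,'' arXiv:2311.11151, 2023.

\bibitem{Tsiamis} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas, ``Learning to control linear systems can be hard,'' in \emph{Proc. Conf. Learning Theory}, 2022, pp.~3820--3857.

\bibitem{ZOS} X.~Zeng, N.~Ozay, and M.~Sznaier, ``Benefits of linear dynamic state feedback in co-stabilization,'' arXiv:2609.23692, 2026.

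\bibitem{KP} T.~K\"ovari and Ch.~Pommerenke, ``On Faber polynomials and Faber expansions,'' \emph{Math. Z.}, vol.~99, 1967.

\bibitem{BR} B.~Beckermann and L.~Reichel, ``Error estimates and evaluation of matrix functions via the Faber transform,'' \emph{SIAM J. Numer. Anal.}, vol.~47, no.~5, 2009.

\bibitem{Blondel} V.~Blondel, \emph{Simultaneous Stabilization of Linear Systems}. Springer, 1994.

\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os, ``Littlewood-type problems on $[0,1]$,'' \emph{Proc. London Math. Soc.}, vol.~79, pp.~22--46, 1999.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975, Sections 5.1 and 7.21.

\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, pp.~469--478, 1989.

\end{thebibliography}

\end{document}
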